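\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sV}{\mathsf{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{When Unordered Phase Snapshots Determine\\ a Directed Oscillator Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical models for multivariate phases describe Kuramoto oscillators in detailed balance. One-way connections, conduction delays and unequal frequencies break this balance, and they are usually inferred from time series. This paper asks whether the time order is needed. We consider noisy directed Kuramoto networks that are non-antagonistic, meaning that the two phase lags of a two-way connection never add up to $\pi$. Suppose that the noise intensities are known and that the underlying graph is connected and is neither a path nor a cycle. We prove that the stationary distribution then determines every directed coupling, every phase lag and every frequency difference. The statement fails on each path and each cycle. If the local parameters are bounded and nondegenerate, and every oscillator is within bounded distance of one with at least three neighbors, then convex programming recovers the directed graph on $p$ oscillators from $O(\log p)$ independent snapshots. This order in $p$ is optimal. The couplings need not be weak, but the constants are very large. Finally, for connected networks of at least three oscillators in which all connections are two-way with round-trip lag in $(0,\pi)$, the noise intensities are identifiable as well, up to the unit of time.
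\end{abstract}

\section{Introduction}

Traveling waves in the cortex, the heart and the stomach arise from oscillators that act on one another. To explain such a wave, one would like to know which oscillator drives which, how strongly, and with what delay. A well-developed statistical approach treats the recorded phase vectors as independent draws from
\begin{equation}\label{eq:gibbs}
f(y)=\frac1Z\exp\Big(\sum_{(i,j)\in E}\kappa_{ij}\cos(y_j-y_i-\mu_{ij})\Big).
\end{equation}
Cadieu and Koepsell \cite{cadieu} fit this model by score matching, and it belongs to the torus graphs of Klein et al.\ \cite{klein}. Perley and Coleman \cite{perley} use it as a model of waves. They relate the offsets $\mu_{ij}$ to conduction delays and study the recovery of $E$ from logarithmically many samples by interaction screening \cite{vuffray}.

The density \eqref{eq:gibbs} is the stationary law of a Kuramoto network in detailed balance. In such a network all frequencies agree, every connection is two-way, and the two lags of a connection have opposite signs. A conduction delay, however, gives the two lags the same sign. Away from detailed balance the stationary law has in general no closed form and is not a Markov random field on the network. Hwang and Coleman \cite{hwang} therefore turn to time series. Here we keep the data of \cite{perley}, namely snapshots with no time order, and drop detailed balance. We have two goals:
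\begin{enumerate}
\item an explicit condition under which the stationary law determines the directed network;
\item an estimator that needs only logarithmically many snapshots, without weak coupling or prior knowledge of the graph.
\end{enumerate}

Linear theory is discouraging about the first goal. If $\Omega$ is positive definite, then the diffusions $dX=-(I+S)\Omega X\,dt+\sqrt2\,dW$ have the same stationary law for all antisymmetric $S$. Identifiability is restored if the graph is known and has no 2-cycles \cite{dettling}. It also holds generically, up to scale, for a given connected graph with non-Gaussian L\'evy noise \cite{recke}. The closest nonlinear results are those of Schwank and Drton. They identify a nonparametric drift on a known acyclic graph \cite{schwank1}, and on a given graph without 2-cycles when the density satisfies a convexity condition \cite{schwank2}. Their drifts are far more general than ours. On the other hand, our graph is unknown and may consist entirely of 2-cycles.

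For the second goal, the natural tool is the set of moment equations that stationarity imposes \cite{hansen}. Dettmer, Nguyen and Berg \cite{dettmer} fit such equations to steady-state samples of asymmetric Ising models, and they support the method with a mean-field expansion and simulations. The difficulty lies in proving that the equations have only one solution, and that it is stable uniformly in the size of the network.

In this work, we prove both facts for Kuramoto networks with known noise in which no two-way connection has round-trip lag $\pi$. In a connected network, one oscillator with three neighbors is enough to make all directed couplings, lags and frequency differences identifiable. No genericity is assumed, and paths and cycles are exactly the connected graphs on which identifiability can fail (Theorem~\ref{thm:ident}). With bounded, nondegenerate local parameters and bounded distance to such an oscillator, $\Theta(\log p)$ snapshots are necessary and sufficient (Theorem~\ref{thm:sample}). When all connections are two-way with round-trip lag in $(0,\pi)$, identifiability holds even with unknown noise (Theorem~\ref{thm:noise}).

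The proofs use high harmonics of the phases. We show that certain Fourier coefficients of the stationary law cannot be too small. Near a suitably chosen coefficient, the moment equations of the whole network then reduce to equations for three oscillators. Two networks with the same law give two such equations, and their commutator gives a third. These three equations are rarely compatible.

Section~\ref{sec:model} introduces the model and bounds its Fourier coefficients. Section~\ref{sec:local} carries out the reduction to three oscillators. Section~\ref{sec:inference} defines the estimator and proves the main theorems. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Statistical Modeling of Directed Phase Relationships}\label{sec:model}

\subsection{Preliminaries}

There are $p\ge3$ oscillators. We write $\ii=\sqrt{-1}$, and $|k|_1$, $|k|_2$ for the usual norms. The standard basis vectors are $e_i$, and $e_{ij}=e_i-e_j$. For an undirected graph $H$ on the oscillators, $\|k\|_H$ is the least number of vectors $e_{ij}$ with $\{i,j\}\in H$ whose sum is $k$. Note that $|k|_1\le2\|k\|_H$.

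\subsection{A Directed Model for Coupled Oscillators}

We study the noisy Kuramoto model with phase lags \cite{sakaguchi},
\begin{equation}\label{eq:sde}
dY_i=\Big(\omega_i+\sum_{j\ne i}\kappa_{ij}\sin(Y_j-Y_i-\mu_{ij})\Big)dt+\sqrt{2D_i}\,dW_i \pmod{2\pi}.
\end{equation}
Here $D_i>0$, $\kappa_{ij}\ge0$, and the $W_i$ are independent Brownian motions. Put $a_{ij}=\frac12\kappa_{ij}e^{-\ii\mu_{ij}}$ and call $\theta=(D,\omega,a)$ a \emph{network}. As a nondegenerate diffusion on a torus, \eqref{eq:sde} has a unique stationary law. A \emph{snapshot} is a sample from this law.

\begin{definition}[Skeleton]
Node $j$ \emph{drives} node $i$ if $a_{ij}\neq0$. The \emph{skeleton} $G$ has the edge $\{i,j\}$ if either node drives the other. A \emph{branch node} has at least three neighbors in $G$. A \emph{wedge} $(u;j,l)$ is a node $u$ with two distinct neighbors $j$ and $l$, which may be adjacent.
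\end{definition}

\begin{definition}[Non-antagonistic Network]
A network is \emph{non-antagonistic} if no product $a_{ij}a_{ji}$ is a negative real number. For $\Lambda\geq2$, the class $\cN(\Lambda)$ consists of the networks with
\[
\Lambda^{-1}\le D_i\le\Lambda,\qquad|\omega_i|\le\Lambda,\qquad \|a\|:=\max_i\sum_j|a_{ij}|\le\Lambda,
\]
and
\begin{equation}\label{eq:margin}
|a_{ij}+t\,\bar a_{ji}|\ge\Lambda^{-1}\quad\text{for all }t\ge0\text{ whenever }a_{ij}\ne0 .
\end{equation}
\end{definition}

Non-antagonism excludes only two-way connections with $\mu_{ij}+\mu_{ji}\equiv\pi$. One-way connections may have any lag. Every non-antagonistic network lies in some $\cN(\Lambda)$. From now on $\theta\in\cN(\Lambda)$. \emph{The positive constants $c$ and $C$, those implied by $O(\cdot)$, and all thresholds for ``large'' depend on $\Lambda$ only, and never on $p$.}

For an edge $\{i,j\}$ of $G$, define
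\[
g_{ij}=\frac{a_{ij}+\bar a_{ji}}{D_i+D_j}=\bar g_{ji},\qquad r_{ij}=\frac{a_{ij}}{g_{ij}}.
\]
By \eqref{eq:margin}, $c\le|g_{ij}|\le C$. A wedge $(u;j,l)$ is \emph{balanced} if $r_{uj}+r_{ul}=2D_u$.

\subsection{What Snapshots Cannot Reveal}\label{sec:examples}

The stationary law is unchanged if $\theta$ is multiplied by a positive number, or if a constant is added to all the $\omega_i$. There are three further obstructions.

First, the drift $D_i\partial_i\log f$ has the stationary law \eqref{eq:gibbs} for every choice of $D$. Unknown noise therefore cannot always be identified. Second, if $a_{ij}=-\bar a_{ji}$ for all pairs, then the drift has zero divergence and the stationary law is uniform on any skeleton. Some restriction on antagonism is therefore needed. The third obstruction is a periodic version of a known property of asymmetric Ginzburg--Landau chains \cite{diehl}.

\begin{lemma}\label{lem:ring}
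Let $G$ be a path or a cycle, and fix $D$. There is a one-parameter family of non-antagonistic networks with skeleton $G$, noise $D$ and different couplings, all with the same stationary law.
\end{lemma}

\begin{proof}
Number the nodes consecutively. Let $f\propto\exp\sum_i\cos(y_{i+1}-y_i)$ and $S_i=\sin(y_{i+1}-y_i)$, with $S_0=S_p=0$ in the case of a path. The vector field $v_i=S_i+S_{i-1}$ has zero divergence. Moreover, $v\cdot\nabla\log f=\sum_i(S_i^2-S_{i-1}^2)=0$. Hence $f$ is stationary for the drift
\[
D_i\partial_i\log f+tv_i=(D_i+t)S_i-(D_i-t)S_{i-1}.
\]
For $|t|\le\min_iD_i$ this is a non-antagonistic network with skeleton $G$.
\end{proof}

With $D_i=1$ and $t=\pm1$, the lemma shows that a clockwise ring and a counterclockwise ring produce the same snapshots.

\subsection{Useful Properties of the Stationary Distribution}

\subsubsection{A Recurrence for the Fourier Coefficients}

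For $k\in\mathbb Z^p$, let $m(k)=\E[e^{\ii k\cdot Y}]$ under the stationary law. Then $m(0)=1$ and $|m(k)|=|m(-k)|\le1$. Define
\begin{equation}\label{eq:L}
(L_\theta F)(k)=\Big(\sum_vD_vk_v^2-\ii\,\omega\cdot k\Big)F(k)-\sum_{v\ne w}\big(k_va_{vw}-k_w\bar a_{wv}\big)F(k-e_{vw}).
\end{equation}
Applying the generator of \eqref{eq:sde} to $e^{\ii k\cdot y}$ and taking expectations gives
\begin{equation}\label{eq:rec}
L_\theta m=0 .
\end{equation}
The operator $L_\theta$ is real-linear in $\theta$. We will often use the bound
\begin{equation}\label{eq:rowsum}
\sum_{v\ne w}|k_va_{vw}-k_w\bar a_{wv}|\le2\|a\|\,|k|_1 .
\end{equation}

\subsubsection{High Harmonics Are Small}

Call $\varphi\in\mathbb R^p$ \emph{admissible} if $|\varphi|_2\le2$ and $|\varphi_v-\varphi_w|\le1$ on every edge of $G$.

\begin{lemma}\label{lem:upper}
For admissible $\varphi$, $R\ge1$ and $k\in\mathbb Z^p$, we have $|m(k)|\,R^{\varphi\cdot k}\le\exp(|k|_1+CR)$.
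\end{lemma}

\begin{proof}
Let $N=\lfloor\varphi\cdot k\rfloor$. The claim is immediate if $N\le0$. By \eqref{eq:rec} and \eqref{eq:rowsum}, for each $k'\neq0$ there is an edge $\{v,w\}$ of $G$ with
\[
|m(k')|\le2\Lambda^2\,|k'|_1\,|k'|_2^{-2}\,|m(k'-e_{vw})| .
\]
Apply this $N$ times, starting from $k$. After $r<N$ steps we have $\varphi\cdot k'\ge N-r$, and so $|k'|_2\ge(N-r)/2$. Also $|k'|_1\le|k|_1+2N$. Therefore
\[
|m(k)|\le\frac{(8\Lambda^2)^N}{N!}\cdot\frac{(|k|_1+2N)^N}{N!}\le e^{|k|_1}\frac{(8e^2\Lambda^2)^N}{N!}.
\]
Multiply by $R^{N+1}$ and use $x^N/N!\le e^x$ once more.
\end{proof}

\subsubsection{High Harmonics Along an Edge Are Not Too Small}

The recurrence has complex coefficients, so cancellation must be ruled out. We do this by running it outward from $m(0)=1$.

\begin{lemma}\label{lem:lower}
For every edge $\{i,j\}$ of $G$ and every large integer $N$, there is $k$ with
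\[
\|k\|_G\le3N,\qquad k_i-k_j\ge N/2,\qquad |m(k)|\,N^{(k_i-k_j)/2}\ge e^{-CN}.
\]
\end{lemma}

\begin{proof}
Replacing $k$ by $-k$ exchanges $i$ and $j$, so we may assume $a_{ij}\ne0$.

\emph{Step 1: a walk.} Take a starting point $k^0$ with $m(k^0)\ne0$, $\|k^0\|_G\le N$ and $k_i^0\ge0$. If $a_{ji}\ne0$, we also require $k_j^0\le0$. We make $N$ steps, along which $k_i$ never decreases and $k_j$ never increases.

At the current point $k$, consider \eqref{eq:rec} at $k+e_{ij}$. Up to sign, the coefficient of $m(k)$ there is
\begin{equation}\label{eq:pivot}
(k_i+1)a_{ij}+(1-k_j)\bar a_{ji},
\end{equation}
and its modulus is at least $(k_i+1)/\Lambda$ by \eqref{eq:margin}. The other terms involve points $k'$ of three types.
\begin{itemize}
\item Type 0: $k'=k+e_{ij}$. Then $k_i'=k_i+1$ and $k'_j=k_j-1$.
\item Type 1: $k'=k+e_{ij}-e_{iw}$ with $w\ne j$. Then $k'_i=k_i$ and $k'_j=k_j-1$.
\item Type 2: $k'=k+e_{ij}-e_{vw}$ with $v\ne i$. Then $k_i'\ge k_i+1$ and $k'_j\le k_j$.
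\end{itemize}
Only edges of $G$ have nonzero coefficients, so $\|k'-k\|_G\le2$ and the walk stays in $\|k\|_G\le 3N$. Let $W$ be the sum of the moduli of the coefficients of a given type. Then $W\le CN^2$ for type 0, and $W\le CN$ for types 1 and 2. One type accounts for at least a third of the equation. It contains a point $k'$ with $|m(k)|\le\lambda|m(k')|$, where the \emph{loss} $\lambda$ is $3W$ divided by the modulus of \eqref{eq:pivot}. We move to $k'$.

Let $N_0,N_1,N_2$ count the steps of each type, and let $\Pi$ be the product of the losses of type 1. The values of $k_i+1$ at the steps of types 0 and 2 are distinct positive integers. Their product is at least $(N_0+N_2)!\ge e^{-N}N^{N_0+N_2}$. The final point $k$ thus satisfies
\begin{equation}\label{eq:walk}
|m(k^0)|\le e^{CN}N^{N_0}\,\Pi\,|m(k)|,\qquad k_i-k_i^0\ge N_0+N_2,\qquad k_j^0-k_j\ge N_0+N_1 .
\end{equation}

\emph{Step 2: a starting point.} Take $k^0=0$. Since $\Pi\le(CN)^{N_1}$, we get $|m(k)|\ge e^{-CN}N^{-N_0-N_1}$. Lemma~\ref{lem:upper} with $\varphi=e_i$ and $R=N$ gives $|m(k)|\le e^{CN}N^{-N_0-N_2}$. Hence $N_2\le N_1+CN/\log N$, and so $-k_j\ge N_0+N_1\ge N/4$ for large $N$. This argument applies to any node $j$ that drives another. Passing to $-k$, we have shown that for every such node $v$ and every large $N$ there is $k$ with
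\begin{equation}\label{eq:seed}
\|k\|_G\le2N,\qquad k_v\ge N/4,\qquad|m(k)|\ge N^{-2N}.
\end{equation}

\emph{Step 3: the losses of type 1.} We choose $k^0$ so that $\Pi\le e^{CN}N^{N_1/2}$. There are three cases.
\begin{itemize}
\item If $a_{ji}\ne0$, take $k^0=0$. Then \eqref{eq:pivot} also has modulus at least $(1-k_j)/\Lambda$. The values of $1-k_j$ at the steps of type 1 are distinct, so $\Pi\le(CN)^{N_1}/N_1!\le e^{CN}$.
\item If $i$ drives no node, take $k^0=0$. For type 1 we have $W\le\Lambda(k_i+1)$, so each loss is at most $3\Lambda^2$.
\item Otherwise $a_{ji}=0$ and $i$ drives some node. Take $k^0$ from \eqref{eq:seed}, with $v=i$ and with $\lceil4\sqrt N\rceil$ in place of $N$. Then $k_i\ge\sqrt N$ throughout, so each loss of type 1 is at most $C\sqrt N$.
\end{itemize}
In all cases $|m(k^0)|\ge e^{-N}$ and $|k^0|_1\le C\sqrt N$. Now \eqref{eq:walk} gives
\[
|m(k)|\ge e^{-CN}N^{-N_0-N_1/2},\qquad k_i-k_j\ge2N_0+N_1+N_2-C\sqrt N .
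\]
The lemma follows, because $N_0+N_1+N_2=N$ and $N^{C\sqrt N}\le e^{N}$ for large $N$.
\end{proof}

\section{Reduction to Three Oscillators}\label{sec:local}

Fix a graph $H\supseteq G$ on the oscillators. Write $\|k\|=\|k\|_H$, and let $\Gamma$ be the lattice on which this is finite. A \emph{perturbation} $\Delta=(\delta,\nu,b)$ of $(D,\omega,a)$ has $\delta,\nu\in\mathbb R^p$ and complex entries $b_{vw}$ that vanish unless $\{v,w\}\in H$. Its size and its residual are
\[
\|\Delta\|=\max_v|\delta_v|+\max_{\{v,w\}\in H}|\nu_v-\nu_w|+\|b\|,\qquad
\rho_K(\Delta)=\max_{|k|_1\le K}|(L_\Delta m)(k)| .
\]
If $\theta+\Delta$ has the same stationary law as $\theta$, then all residuals vanish.

\subsection{A Dominant Harmonic}

Fix an edge $\{u,j\}$ of $G$ and a third node $l$. Let $T$ be large, $R=e^T$ and $s\in[0,T/2]$. Put
\[
\varphi=\tfrac12(e_u-e_j-e_l)+\tfrac sT\,e_l,\qquad\Phi(k)=|m(k)|\,R^{\varphi\cdot k}\,e^{-3\|k\|}\quad(k\in\Gamma).
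\]

\begin{lemma}\label{lem:peak}
The function $\Phi$ attains its maximum at a point $k^*$. With $A_1=-k_j^*/R$ and $A_2=-k_l^*/R$, the following hold.
\begin{enumerate}
\item[(a)] $\|k^*\|\le CR$ and $|m(k^*)|\ge e^{-CRT}$.
\item[(b)] $k_u^*/R=A_1+A_2+O(1/T)$ and $R^{-2}\sum_{w\ne u,j,l}(k_w^*)^2=O(1/T)$.
\item[(c)] $s|A_2|\le C$. If $\{u,l\}\notin G$, then $A_2=O(1/T)$.
\item[(d)] $A_1\ge c-|A_2|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For admissible $\varphi'$ and $R'\ge1$, Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:apriori}
|m(k)|\,(R')^{\varphi'\cdot k}\,e^{-3\|k\|}\le e^{CR'-\|k\|}.
\end{equation}
In particular, the maximum is attained.

We first bound it from below. Let $N=\lfloor R/C_0\rfloor$, and take $k$ from Lemma~\ref{lem:lower} with $i=u$. Lemma~\ref{lem:upper} for the vectors $\frac12(e_u-e_j\pm e_l)$ then gives $N^{|k_l|/2}\le e^{CN}$. Since $R\le N^2$ for large $T$, we get $\Phi(k)\ge C_0^{N/4}e^{-CN}$, where $C$ does not depend on $C_0$. Choosing $C_0$ large yields
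\begin{equation}\label{eq:big}
\Phi(k^*)\ge e^{cR}.
\end{equation}
Together with \eqref{eq:apriori}, this proves (a).

Dividing \eqref{eq:apriori} at $k^*$, with $R'=R$, by \eqref{eq:big} shows that $(\varphi'-\varphi)\cdot k^*\le CR/T$ for every admissible $\varphi'$. The following choices of $\varphi'-\varphi$ give admissible $\varphi'$:
\[
\pm\tfrac14(e_u+e_j+e_l),\qquad\pm\tfrac12e_w\ \ (w\ne u,j,l),\qquad\pm\tfrac sTe_l,\qquad\pm\tfrac12e_l\ \ (\text{if }\{u,l\}\notin G).
\]
The first two give (b), since $|k^*|_1\le CR$. The last two give (c).

Finally, use \eqref{eq:apriori} with $\varphi'=\varphi$ and $R'=R/C_1$. It gives $C_1^{\varphi\cdot k^*}\ge e^{cR-CR/C_1}$. Taking $C_1$ large, we obtain $\varphi\cdot k^*\ge cR$ with a smaller $c$. By (b), $\varphi\cdot k^*/R=A_1+(1-s/T)A_2+O(1/T)$, and (d) follows.
\end{proof}

\subsection{Three Equations with Constant Coefficients}

For $h\in\Gamma$, define
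\[
\psi(h)=R^{\varphi\cdot h}\,m(k^*+h)/m(k^*).
\]
Then $\psi(0)=1$, and maximality of $k^*$ gives $|\psi(h)|\le e^{3\|h\|}$. The part of \eqref{eq:L} that dominates near $k^*$ is described by the polynomial
\begin{align*}
P_\theta(\alpha,\xi)={}&D_u(\alpha_1+\alpha_2)^2+D_j\alpha_1^2+D_l\alpha_2^2\\
&-\big((\alpha_1+\alpha_2)a_{uj}+\alpha_1\bar a_{ju}\big)\xi_1-\big((\alpha_1+\alpha_2)a_{ul}+\alpha_2\bar a_{lu}\big)\xi_2 .
\end{align*}
Define $P_\Delta$ in the same way from $(\delta,b)$. With $\partial_i=\partial/\partial\alpha_i$, the Poisson bracket of two polynomials is
\[
\{F,F'\}=\sum_{i=1}^2\xi_i\Big(\frac{\partial F}{\partial\xi_i}\,\partial_iF'-\partial_iF\,\frac{\partial F'}{\partial\xi_i}\Big).
\]
A polynomial $F$ acts on $\psi$ as the constant-coefficient operator $\widehat F=F(A_1,A_2,\tau_1,e^{-s}\tau_2)$, where $\tau_1\psi(h)=\psi(h-e_{uj})$ and $\tau_2\psi(h)=\psi(h-e_{ul})$. If $\{u,l\}\notin H$, then $\xi_2$ does not occur. The map $F\mapsto\widehat F$ respects sums and products.

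The next lemma uses the principle from semiclassical analysis that a commutator is a Poisson bracket to leading order \cite{zworski}. For a large constant $C_2$, put
\begin{equation}\label{eq:err}
\err=\|\Delta\|/T+e^{C_2RT}\rho_{C_2R}(\Delta).
\end{equation}

\begin{lemma}\label{lem:freeze}
At every $h$ with $\|h\|\le2$,
\[
\widehat{P_\theta}\,\psi=O(1/T),\qquad\widehat{P_\Delta}\,\psi=O(\err),\qquad\widehat{\{P_\Delta,P_\theta\}}\,\psi=O(\err).
\]
\end{lemma}

\begin{proof}
With $k=k^*+h$, let
\[
(\sL F)(h)=R^{-2}\Big(\sum_vD_vk_v^2-\ii\,\omega\cdot k\Big)F(h)-\sum_{v\ne w}R^{\varphi_v-\varphi_w-2}(k_va_{vw}-k_w\bar a_{wv})F(h-e_{vw}).
\]
Define $\sV$ in the same way from $\Delta$. Then $\sL\psi=0$, and $\sV\psi(h)=R^{\varphi\cdot h-2}(L_\Delta m)(k)/m(k^*)$. By Lemma~\ref{lem:peak}(a),
\begin{equation}\label{eq:Vsmall}
\sV\psi(h)=O(\err/R)\qquad\text{for }\|h\|\le3 .
\end{equation}

Both operators have the form $\mathsf PF(h)=\sum_{\|e\|\le1}q_e(h)F(h-e)$. Write $\nabla_eq(h)=q(h)-q(h-e)$. Say that $\mathsf P$ has \emph{size} at most $M$ if $\sum_e(|q_e(h)|+R|\nabla_{e'}q_e(h)|)\le M$ whenever $\|h\|\le3$ and $\|e'\|\le1$. For two such operators, direct expansion gives
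\begin{equation}\label{eq:comm}
[\mathsf P,\mathsf P']\psi(h)=\sum_{e,e'}\big(q'_{e'}(h)\,\nabla_{e'}q_e(h)-q_e(h)\,\nabla_eq'_{e'}(h)\big)\,\psi(h-e-e').
\end{equation}
Hence $R[\mathsf P,\mathsf P']\psi(h)$ is at most a constant times the product of the two sizes.

The \emph{main part} of $\sL$ consists of the term $R^{-2}\sum_vD_vk_v^2$ and the terms $(v,w)=(u,j)$ and $(u,l)$. It has size $O(1)$. For all other pairs, $\varphi_v-\varphi_w\le\frac12$. By \eqref{eq:rowsum} and $\|k^*\|\le CR$, the rest of $\sL$ therefore has size $O(R^{-1/2})$. The same bounds hold for $\sV$ with an additional factor $\|\Delta\|$, because $|\nu\cdot k|\le\|\Delta\|\,\|k\|$. Passing to main parts thus changes $\sL\psi$ by $O(R^{-1/2})$. It changes $\sV\psi$ and $R[\sV,\sL]\psi$ by $O(R^{-1/2}\|\Delta\|)$.

By Lemma~\ref{lem:peak}(b), each of the three main coefficients $q$ of $\sL$ agrees with the corresponding coefficient of $\widehat{P_\theta}$ up to $O(1/T)$. Likewise, $R\nabla_{e_{uj}}q$ and $R\nabla_{e_{ul}}q$ agree with the corresponding coefficients of $\widehat{\partial_1P_\theta}$ and $\widehat{\partial_2P_\theta}$. For example, for the diagonal coefficient,
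\[
R\nabla_{e_{uj}}q=R^{-1}\big(D_u(2k_u-1)-D_j(2k_j+1)\big)=2D_u(A_1+A_2)+2D_jA_1+O(1/T).
\]
The same statements hold for $\sV$ with errors $O(\|\Delta\|/T)$. This and \eqref{eq:Vsmall} give the first two claims. Substitution in \eqref{eq:comm} gives
\[
R[\sV,\sL]\psi=-\widehat{\{P_\Delta,P_\theta\}}\,\psi+O(\|\Delta\|/T).
\]
The left side equals $-R\,\sL\sV\psi$, which is $O(\err)$ by \eqref{eq:Vsmall}.
\end{proof}

\section{Inference of the Full Directed Network}\label{sec:inference}

Given $n$ independent snapshots $Y^{(1)},\dots,Y^{(n)}$, let $\hat m(k)=\frac1n\sum_{r=1}^ne^{\ii k\cdot Y^{(r)}}$. For a cutoff $K$, define the convex objective
\[
S_n(\theta')=\max_{|k|_1\le K}|(L_{\theta'}\hat m)(k)| .
\]
The estimator takes $D$ and $\Lambda$ as known. As in the experiments of \cite{perley}, it first selects a graph and then refits.
\begin{enumerate}
\item Minimize $S_n(D,\omega',a')$ subject to $\max_i|\omega_i'|\le\Lambda$ and $\|a'\|\le\Lambda$. Declare that $j$ drives $i$ if the minimizer has $|a'_{ij}|>1/(2\Lambda)$.
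\item Minimize again with all other $a'_{ij}$ set to zero. Call the result $(\hat\omega,\hat a)$.
\end{enumerate}
Each step is a second-order cone program of size $p^{O(K)}$. To analyze it, we show that a small residual forces a small perturbation. Throughout, $T$ is large and $\err$ is given by \eqref{eq:err}.

\subsection{Controlling the Error on Pairs}

\begin{lemma}\label{lem:pair}
Let $\{u,j\}$ be an edge of $G$.
\begin{enumerate}
\item[(a)] $b_{uj}+\bar b_{ju}=(\delta_u+\delta_j)g_{uj}+O(\err)$.
\item[(b)] If $\{u,l\}\notin G$, then $b_{ul}=O(\err)$.
\item[(c)] If $\delta=0$, then $|\nu_u-\nu_j|\le C_3\big(\|b\|+\rho_{C_3}(\Delta)\big)$ for a constant $C_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any third node and $s=T/2$. Then $A_2=O(1/T)$, $A_1\ge c$ and $e^{-s}=R^{-1/2}$. At $h=e_{uj}$, Lemma~\ref{lem:freeze} reads
\begin{equation}\label{eq:edge}
A_1\psi(e_{uj})=g_{uj}+O(1/T),\qquad(\delta_u+\delta_j)A_1\psi(e_{uj})=b_{uj}+\bar b_{ju}+O(\err).
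\end{equation}
Substitute the first equation in the second.

(b) We may assume $\{u,l\}\in H$. Take $s=0$. Again $A_2=O(1/T)$ and $A_1\ge c$. Since $a_{ul}=a_{lu}=0$, the first equation of Lemma~\ref{lem:freeze} gives $(A_1-g_{uj}\tau_1)\psi=O(1/T)$. By (a), the second gives
\[
(\delta_u+\delta_j)(A_1-g_{uj}\tau_1)\psi-b_{ul}\,\tau_2\psi=O(\err).
\]
Evaluate at $h=e_{ul}$, where $\tau_2\psi=1$.

(c) In \eqref{eq:edge}, fix $T$ as a large constant, so that $|\psi(e_{uj})|\ge c$. Both $k=k^*$ and $k=k^*+e_{uj}$ then satisfy $|k|_1\le C$ and $|m(k)|\ge c$. For these two points, \eqref{eq:L} and \eqref{eq:rowsum} give $|\nu\cdot k|\,|m(k)|\le\rho_C(\Delta)+2\|b\|\,|k|_1$. The two values of $\nu\cdot k$ differ by $\nu_u-\nu_j$.
\end{proof}

\subsection{Controlling the Error on Wedges}

Lemma~\ref{lem:pair} does not determine how $a_{uj}+\bar a_{ju}$ is divided between the two directions. For this we use a wedge $(u;j,l)$. Put $t_{vw}=b_{vw}/g_{vw}$ on the edges of $G$, and abbreviate
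\[
r_1=r_{uj},\quad t_1=t_{uj},\quad E_1=D_u+D_j,\quad E_1'=\delta_u+\delta_j,\quad x_1=g_{uj}\xi_1 .
\]
Define the quantities with index 2 using $l$ in place of $j$. The bracket has the same form in the variables $x_i$ as in the $\xi_i$. We have $P_\theta=P:=Q-\ell_1x_1-\ell_2x_2$. We also set $P'=Q'-\ell_1'x_1-\ell_2'x_2$, where
\begin{align*}
Q&=E_1\alpha_1^2+2D_u\alpha_1\alpha_2+E_2\alpha_2^2,&\ell_1&=E_1\alpha_1+r_1\alpha_2,&\ell_2&=r_2\alpha_1+E_2\alpha_2,\\
Q'&=E'_1\alpha_1^2+2\delta_u\alpha_1\alpha_2+E'_2\alpha_2^2,&\ell'_1&=E'_1\alpha_1+t_1\alpha_2,&\ell'_2&=t_2\alpha_1+E'_2\alpha_2 .
\end{align*}
By Lemma~\ref{lem:pair}(a), the coefficients of $P_\Delta-P'$ are $O(\err)$. Hence Lemma~\ref{lem:freeze} holds with $P'$ in place of $P_\Delta$.

\begin{lemma}\label{lem:wedge}
If $\delta=0$, then every wedge satisfies
\[
t_{uj}+t_{ul}=O(\err),\qquad(2D_u-r_{uj}-r_{ul})\,t_{ul}=O(\err).
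\]
\end{lemma}

\begin{proof}
Here $P'=-U$ with $U=t_1\alpha_2x_1+t_2\alpha_1x_2$. By the definition of the bracket,
\[
\{U,P\}=t_1\alpha_2x_1(\partial_1Q-E_1x_1-r_2x_2)+t_2\alpha_1x_2(\partial_2Q-r_1x_1-E_2x_2)+(t_2\ell_1+t_1\ell_2)x_1x_2 .
\]
Put $\partial=\partial_1-\partial_2$, $Z=t_1\alpha_2x_1$ and $M=t_2\alpha_1\ell_1-t_1\alpha_2\ell_2$. Expanding both sides verifies the identities
\begin{align*}
\{U,P\}&=Z\,\partial Q+x_1x_2\,\partial M+(\partial_2Q-E_1x_1-E_2x_2)\,U,\\
QZ&=ZP+\ell_1x_1U-x_1x_2M .
\end{align*}
Multiply the first by $Q$ and substitute the second. This gives
\[
x_1x_2\,(Q\,\partial M-M\,\partial Q)=Q\{U,P\}-(\partial Q)ZP-\big(\ell_1x_1\,\partial Q+Q(\partial_2Q-E_1x_1-E_2x_2)\big)U .
\]
Apply both sides to $\psi$ at $h=e_{uj}+e_{ul}$. The coefficient of $Z$ is $O(\|\Delta\|)$, so the right side is $O(\err)$ by Lemma~\ref{lem:freeze}. On the left, $x_1x_2$ contributes $e^{-s}g_{uj}g_{ul}\psi(0)$. Therefore
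\begin{equation}\label{eq:wronsk}
(Q\,\partial M-M\,\partial Q)(A_1,A_2)=O(e^s\err).
\end{equation}

Let $\chi=(t_2r_1-t_1r_2)/(2D_u)$. Then $M=\chi Q+E_1(t_2-\chi)\alpha_1^2-E_2(t_1+\chi)\alpha_2^2$. Using $2Q=\alpha_1\partial_1Q+\alpha_2\partial_2Q$, we find
\[
Q\,\partial M-M\,\partial Q=(\alpha_1+\alpha_2)\big(E_1(t_2-\chi)\,\alpha_1\partial_2Q+E_2(t_1+\chi)\,\alpha_2\partial_1Q\big).
\]
Now take $s$ to be a large constant. By Lemma~\ref{lem:peak}, $c\le A_1\le C$ and $|A_2|\le C/s$. At $(A_1,A_2)$, the factors $\alpha_1+\alpha_2$ and $\alpha_1\partial_2Q=2D_u\alpha_1^2+2E_2\alpha_1\alpha_2$ are thus at least $c$, while $\alpha_2\partial_1Q=O(1/s)$. So \eqref{eq:wronsk} gives
\[
|t_2-\chi|\le\tfrac12|t_1+\chi|+O(\err).
\]
Repeat the argument for the wedge $(u;l,j)$. This exchanges $t_1$ with $t_2$ and changes the sign of $\chi$, so $|t_1+\chi|\le\frac12|t_2-\chi|+O(\err)$. Hence $t_2=\chi+O(\err)$ and $t_1=-\chi+O(\err)$, which proves the first claim. The second follows by inserting these in $2D_u\chi=t_2r_1-t_1r_2$.
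\end{proof}

Lemma~\ref{lem:wedge} explains the role of branching. Two nonzero numbers can be opposite, but three cannot be opposite in pairs. The resulting inequality takes the place that restricted strong convexity has in \cite{perley,vuffray}.

\begin{proposition}\label{prop:coercive}
Suppose that every node is within distance $\Lambda$ of a branch node in $G$. For every $\eta>0$ there is $K=K(\Lambda,\eta)$ such that, for every $H\supseteq G$ and every perturbation with $\delta=0$,
\[
\max_{i\ne j}|b_{ij}|\le\eta\|\Delta\|+K\rho_K(\Delta).
\]
\end{proposition}

\begin{proof}
Let $u$ be a branch node with distinct neighbors $j,l,v$. By Lemma~\ref{lem:wedge},
\begin{equation}\label{eq:three}
2t_{uj}=(t_{uj}+t_{ul})+(t_{uj}+t_{uv})-(t_{ul}+t_{uv})=O(\err).
\end{equation}
The bound passes from a node to its neighbors. Indeed, $\bar t_{ju}=-t_{uj}+O(\err)$ by Lemma~\ref{lem:pair}(a), and $t_{jw}=-t_{ju}+O(\err)$ for every other neighbor $w$ of $j$. After at most $\Lambda$ such steps we have $b_{ij}=O(\err)$ on all edges. Lemma~\ref{lem:pair}(b) covers the remaining pairs. Choose $T$ in \eqref{eq:err} so large that $C/T\le\eta$.
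\end{proof}

\subsection{Wedges with Unknown Noise}

\begin{lemma}\label{lem:noise}
Suppose that all residuals of $\Delta$ vanish. Let $(u;j,l)$ be an unbalanced wedge for which $r_1$ and $r_2$ are not real. If $E_1'=0$, then $P'=0$.
\end{lemma}

\begin{proof}
For each large integer $s$, let $T\to\infty$ along a sequence on which $A_1$, $A_2$ and the values of $\psi$ converge. Since $\err\to0$, the limits satisfy
\begin{equation}\label{eq:exact}
\widehat P\psi=\widehat{P'}\psi=\widehat{\{P',P\}}\psi=0\qquad\text{for }\|h\|\le2 .
\end{equation}
They also satisfy $\psi(0)=1$, $|\psi(h)|\le e^{3\|h\|}$, $A_1\ge c$ and $|A_2|\le C/s$. Note that $\widehat x_1\psi(e_{uj})$ and $\widehat x_2\psi(e_{ul})$ are nonzero.

\emph{Case 1: $A_2=0$ for infinitely many $s$.} For these $s$ we have $\widehat{P'}=-t_2A_1\widehat x_2$, so $t_2=0$. Thus $P'=\alpha_2B$, where $B=2\delta_u\alpha_1+E_2'\alpha_2-t_1x_1-E_2'x_2$. At $\alpha_2=0$ the bracket is $\{P',P\}=r_2\alpha_1x_2B$. Hence $\widehat B\psi$ vanishes at $0$ and at $e_{ul}$. The equation $\widehat P\psi=0$ reads $\widehat x_1\psi=A_1\psi-(r_2/E_1)\widehat x_2\psi$. Combining the two,
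\[
(2\delta_u-t_1)A_1\psi+(t_1r_2/E_1-E_2')\,\widehat x_2\psi=0\qquad\text{at }h=0\text{ and }h=e_{ul}.
\]
Since $\widehat x_2\psi(0)=O(e^{-s})$, letting $s\to\infty$ at $h=0$ gives $t_1=2\delta_u$. The equation at $h=e_{ul}$ then gives $2\delta_ur_2=E_1E_2'$. As $r_2$ is not real, $\delta_u=E_2'=0$, and $P'=0$.

\emph{Case 2: $A_2\ne0$ for all large $s$.} The ratio $A_2/A_1$ then takes infinitely many values. A homogeneous rational function of $\alpha$ that vanishes in infinitely many of these directions vanishes identically. With $J=\ell_1\ell_2'-\ell_2\ell_1'$, we have
\begin{equation}\label{eq:cramer}
\ell_2'P-\ell_2P'=Q\ell_2'-Q'\ell_2-Jx_1,\qquad\ell_1P'-\ell_1'P=Q'\ell_1-Q\ell_1'-Jx_2 .
\end{equation}
The form $Q$ is positive definite, so it is a product of two conjugate linear forms that are not proportional.

Suppose that $J=0$ identically. Applying \eqref{eq:cramer} to $\psi$ at $0$ gives $Q'\ell_1=Q\ell_1'$. At least one factor of $Q$ must divide $Q'$. Because $Q'$ is real, both do. Since $E_1'=0$, this forces $Q'=0$. Then $\ell_1'=0$, and $J=0$ gives $\ell_2'=0$. So $P'=0$.

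Suppose instead that $J$ is not identically zero. We derive a contradiction. Let $X_1(\alpha)$ and $X_2(\alpha)$ be the rational functions that solve $P=P'=0$ for $x_1$ and $x_2$. They are homogeneous of degree one. Whenever $J(A)\neq0$, equations \eqref{eq:exact} and \eqref{eq:cramer} give $\widehat x_i\psi=X_i(A)\psi$ for $\|h\|\le2$. Hence $X_i(A)\ne0$, and the third equation in \eqref{eq:exact} at $h=0$ gives $\{P',P\}(A,X(A))=0$. Differentiating the identities $P(\alpha,X)=P'(\alpha,X)=0$ shows that
\[
\{P',P\}(\alpha,X)=J\,(X_1\,\partial_1X_2-X_2\,\partial_2X_1).
\]
We conclude that $\partial_2X_1/X_1=\partial_1X_2/X_2$ identically.

The next step is the homogeneous form of the Ore--Sato argument for hypergeometric terms \cite{ore}. Write $X_i=\lambda_i\prod_FF^{n_i(F)}$, where $F$ ranges over pairwise non-proportional linear forms and the integer pair $(n_1(F),n_2(F))$ is nonzero. Comparing poles in the last identity gives $n_1\partial_2F=n_2\partial_1F$. We may therefore normalize so that
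\begin{equation}\label{eq:ore}
F=n_1(F)\,\alpha_1+n_2(F)\,\alpha_2 .
\end{equation}
In particular, $X_i^\circ=X_i/\lambda_i$ is a product of powers of real linear forms. Write $\lambda_i\ell_i=\sigma_i+\ii\,\zeta_i$ with real linear forms $\sigma_i,\zeta_i$. Since $r_i/E_i$ is not real, $\zeta_i\ne0$. The real and imaginary parts of $P(\alpha,X)=0$ are
\[
\sigma_1X_1^\circ+\sigma_2X_2^\circ=Q,\qquad\zeta_1X_1^\circ+\zeta_2X_2^\circ=0 .
\]
Thus $(\sigma_1\zeta_2-\sigma_2\zeta_1)X_1^\circ=Q\zeta_2$. The factors of $Q$ do not occur in $X_1^\circ$, so the quadratic $\sigma_1\zeta_2-\sigma_2\zeta_1$ is a multiple of $Q$. It follows that $X_1$ and $X_2$ are linear.

By \eqref{eq:ore}, two possibilities remain. The first is that both $X_i$ are multiples of $\alpha_1+\alpha_2$. Then $\alpha_1+\alpha_2$ divides $Q=\ell_1X_1+\ell_2X_2$, which is impossible. The second is that $X_i=\lambda_i\alpha_i$. Comparing coefficients then gives $\lambda_1=\lambda_2=1$ and $r_1+r_2=2D_u$, contrary to the assumption that the wedge is unbalanced.
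\end{proof}

\subsection{Main Theoretical Results}

In the first two theorems the competing network $\theta'=(D',\omega',a')$ is any network of the form \eqref{eq:sde} on the same $p\ge3$ oscillators. It may be dense or antagonistic.

\begin{theorem}\label{thm:ident}
Let $\theta$ be non-antagonistic with connected skeleton $G$. Suppose that $\theta'$ has the same noise intensities and the same stationary law.
\begin{enumerate}
\item[(a)] The skeleton of $\theta'$ is $G$, and $a'_{ij}+\bar a'_{ji}=a_{ij}+\bar a_{ji}$ for all $i\neq j$.
\item[(b)] If $G$ is neither a path nor a cycle, or if some wedge is unbalanced, then $a'=a$ and $\omega'_i-\omega_i$ does not depend on $i$.
\end{enumerate}
On every path and every cycle there are such networks $\theta,\theta'$ with $a'\ne a$.
\end{theorem}

\begin{proof}
Choose $\Lambda$ with $\theta\in\cN(\Lambda)$. Let $H$ be the complete graph and $\Delta=\theta'-\theta$. All residuals vanish, so $\err\to0$ as $T\to\infty$. Lemmas~\ref{lem:pair} and~\ref{lem:wedge} therefore hold without error terms, and (a) follows from Lemma~\ref{lem:pair}(a,b).

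A connected graph that is neither a path nor a cycle has a branch node. By \eqref{eq:three}, or by the second claim of Lemma~\ref{lem:wedge} at an unbalanced wedge, some $t_{uj}$ is zero. The relations $t_{uj}+t_{ul}=0$ and $t_{uj}+\bar t_{ju}=0$ spread this over $G$. Hence $b=0$, and Lemma~\ref{lem:pair}(c) shows that $\nu$ is constant. The last statement is Lemma~\ref{lem:ring}.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $\theta$ have a connected skeleton. Suppose that $a_{ij}a_{ji}$ is not real on any edge and that no wedge is balanced. Both conditions hold if every connection is two-way with $\mu_{ij}+\mu_{ji}\in(0,\pi)$. If $\theta'$ has the same stationary law, then there are $\lambda>0$ and $\omega_0\in\mathbb R$ such that
\[
D'=\lambda D,\qquad a'=\lambda a,\qquad\omega_i'=\lambda\omega_i+\omega_0\ \text{ for all }i .
\]
\end{theorem}

\begin{proof}
The network is non-antagonistic, and
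\[
\operatorname{Im}r_{ij}=(D_i+D_j)\,\frac{\operatorname{Im}(a_{ij}a_{ji})}{|a_{ij}+\bar a_{ji}|^2}\ne0 .
\]
If all round-trip lags lie in $(0,\pi)$, then these numbers are all negative, so no wedge is balanced.

Let $H$ be the complete graph. Given a wedge $(u;j,l)$, put $\lambda=(D'_u+D'_j)/(D_u+D_j)$ and $\Delta=\theta'-\lambda\theta$. All residuals vanish and $E_1'=0$. By Lemma~\ref{lem:noise} and Lemma~\ref{lem:pair}(a), $D'=\lambda D$ on the three nodes, and $a'=\lambda a$ on both edges in both directions. Wedges that share a node have the same $\lambda$. Since $G$ is connected and $p\ge3$, every edge lies in a wedge and $\lambda$ is the same for all of them. Lemma~\ref{lem:pair}(b) handles the non-edges, and Lemma~\ref{lem:pair}(c) the frequencies.
\end{proof}

\begin{theorem}\label{thm:sample}
For every $\Lambda\ge2$ there are constants $K$ and $C$ with the following property. Let $\theta\in\cN(\Lambda)$ have known noise intensities, and suppose that every node is within distance $\Lambda$ of a branch node. Let $\epsilon\in(0,1)$, and take $n\ge C\log(p/\epsilon)$ independent snapshots. With probability at least $1-\epsilon$, the two-step estimator with cutoff $K$ recovers the directed graph exactly, and
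\[
\max_i\sum_j|\hat a_{ij}-a_{ij}|+\max_{\{i,j\}\in G}\big|(\hat\omega_i-\hat\omega_j)-(\omega_i-\omega_j)\big|\le C\sqrt{\frac{\log(p/\epsilon)}{n}} .
\]
Conversely, for large $p$ divisible by four, any estimator that recovers the graph of every such network with probability at least $1/2$ needs $n\ge c\log p$.
\end{theorem}

\begin{proof}
Choose $\eta$ so that $6\Lambda\eta\le1/(4\Lambda)$ and $(1+C_3)\Lambda^2\eta\le1/2$. Take $K\ge C_3$ from Proposition~\ref{prop:coercive}.

At most $(2p+1)^{K+2}$ integer vectors satisfy $|k|_1\le K+2$. By Hoeffding's inequality and the union bound, with probability at least $1-\epsilon$ we have $|\hat m(k)-m(k)|\le C\gamma$ for all of them, where $\gamma=\sqrt{\log(p/\epsilon)/n}$. We work on this event. By \eqref{eq:rec} and \eqref{eq:rowsum}, every feasible $\theta'$ satisfies $|S_n(\theta')-\rho_K(\theta'-\theta)|\le C\gamma$. In particular, $S_n(\theta)\le C\gamma$. If $\theta$ is feasible in one of the two programs, then the error $\Delta$ of its minimizer satisfies
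\[
\rho_K(\Delta)\le C\gamma .
\]

For the first step, let $H$ be the complete graph. Then $\|\Delta\|\le6\Lambda$, and Proposition~\ref{prop:coercive} gives $\max|b_{ij}|\le1/(4\Lambda)+C\gamma$. This is less than $1/(2\Lambda)$ when $n\ge C\log(p/\epsilon)$. Nonzero couplings have modulus at least $1/\Lambda$, so the threshold selects the true directed graph.

In the second step $\theta$ is therefore feasible, and we may take $H=G$. Each row of $b$ now has at most $\Lambda^2$ nonzero entries. By Lemma~\ref{lem:pair}(c) and Proposition~\ref{prop:coercive},
\[
\|\Delta\|\le(1+C_3)\|b\|+C\gamma\le(1+C_3)\Lambda^2\eta\|\Delta\|+C\gamma\le\tfrac12\|\Delta\|+C\gamma .
\]
This proves the error bound.

For the converse, partition the nodes into groups of four. Let $D_i=1$ and $\omega_i=0$, and let $a_{ij}=1/2$ within groups and $a_{ij}=0$ between groups. These networks satisfy the hypotheses, and there are $p!/(24^{p/4}(p/4)!)\ge e^{cp\log p}$ of them. Their laws have the form \eqref{eq:gibbs} with $3p/2$ edges of unit strength. The relative entropy between any two is thus at most $6p$. By Fano's inequality \cite{cover}, the average error probability is at least $1-(6pn+\log2)/(cp\log p)$.
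\end{proof}

The proof is unchanged if the two programs are solved only to accuracy $n^{-1/2}$. For fixed $\Lambda$, the estimator therefore runs in time polynomial in $p$ and $n$.

\section{Discussion}\label{sec:discussion}

We have shown that the data used to fit an undirected phase model can determine much more than that model describes. For a connected non-antagonistic network with known noise, a single branch node makes the direction and lag of every connection identifiable. The distinction between paths and branched graphs has a concrete meaning. A chain of oscillators can hide its direction completely. A square array of size at least $3\times3$, like those simulated in \cite{perley}, cannot.

The results also mark the limits of the model \eqref{eq:gibbs}. Suppose that a network covered by Theorem~\ref{thm:ident}(b) has a stationary density $f$ of that form. The network with drift $D_i\partial_i\log f$ has the same law, so the two agree up to a common frequency. Within this class, a single one-way connection, nonzero round-trip lag or frequency mismatch therefore takes the law outside the family \eqref{eq:gibbs}.

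Theorem~\ref{thm:sample} is optimal only in its dependence on $p$. The proof uses harmonics of very high order. Its constants, including the exponent in the running time, are far too large for practice, and we have not tested the estimator numerically. It would be useful to know whether harmonics of a fixed small order suffice. We have also assumed that the snapshots are independent, that all oscillators are observed, and that the coupling is sinusoidal. Two further questions remain open here. The first is whether non-antagonism can be weakened to $a_{ij}+\bar a_{ji}\ne0$ on every edge; only Lemma~\ref{lem:lower} uses more. The second is to find a finite-sample version of Theorem~\ref{thm:noise}.

\begin{thebibliography}{99}

\bibitem{cadieu}
C.~F. Cadieu and K.~Koepsell, ``Phase coupling estimation from multivariate phase statistics,'' {\em Neural Computation}, vol.~22, pp.~3107--3126, 2010.

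\bibitem{klein}
N.~Klein, J.~Orellana, S.~L. Brincat, E.~K. Miller, and R.~E. Kass, ``Torus graphs for multivariate phase coupling analysis,'' {\em Annals of Applied Statistics}, vol.~14, pp.~635--660, 2020.

\bibitem{perley}
A.~S. Perley and T.~P. Coleman, ``Graphical models and efficient inference methods for multivariate phase probability distributions,'' arXiv:2504.00459, 2025.

\bibitem{vuffray}
M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov, ``Interaction screening: Efficient and sample-optimal learning of Ising models,'' {\em Advances in Neural Information Processing Systems}, vol.~29, 2016.

\bibitem{hwang}
Y.~Hwang and T.~P. Coleman, ``A Kuramoto--von Mises time series model for probabilistic modeling of coupled oscillators,'' arXiv:2606.15012, 2026.

\bibitem{dettling}
P.~Dettling, R.~Homs, C.~Am\'endola, M.~Drton, and N.~R. Hansen, ``Identifiability in continuous Lyapunov models,'' arXiv:2209.03835, 2022.

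\bibitem{recke}
C.~O. Recke and N.~R. Hansen, ``Identifiability and estimation in continuous Lyapunov models,'' arXiv:2603.17142, 2026.

\bibitem{schwank1}
R.~Schwank and M.~Drton, ``Non-parametric recovery of causal diffusion mechanisms from steady-state observations,'' arXiv:2606.30467, 2026.

\bibitem{schwank2}
R.~Schwank and M.~Drton, ``Fingerprints of feedback cycles in stationary diffusions,'' arXiv:2611.11288, 2026.

\bibitem{hansen}
L.~P. Hansen and J.~A. Scheinkman, ``Back to the future: Generating moment implications for continuous-time Markov processes,'' {\em Econometrica}, vol.~63, pp.~767--804, 1995.

\bibitem{dettmer}
S.~L. Dettmer, H.~C. Nguyen, and J.~Berg, ``Network inference in the non-equilibrium steady state,'' arXiv:1607.07715, 2016.

\bibitem{sakaguchi}
H.~Sakaguchi and Y.~Kuramoto, ``A soluble active rotator model showing phase transitions via mutual entrainment,'' {\em Progress of Theoretical Physics}, vol.~76, pp.~576--581, 1986.

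\bibitem{diehl}
J.~Diehl, M.~Gubinelli, and N.~Perkowski, ``The Kardar--Parisi--Zhang equation as scaling limit of weakly asymmetric interacting Brownian motions,'' {\em Communications in Mathematical Physics}, vol.~354, pp.~549--589, 2017.

\bibitem{zworski}
M.~Zworski, {\em Semiclassical Analysis}. American Mathematical Society, 2012.

\bibitem{ore}
O.~Ore, ``Sur la forme des fonctions hyperg\'eom\'etriques de plusieurs variables,'' {\em Journal de Math\'ematiques Pures et Appliqu\'ees}, vol.~9, pp.~311--326, 1930.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, {\em Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
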